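# SELECTION UNDER A SUM CONSTRAINT: A PROOF WITHOUT FLUCTUATION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-negative, independent random variables $X_1,\dots,X_n$ with common distribution $F$ are inspected in order, and each is irrevocably accepted or rejected. The accepted values may total at most $c>0$. Coffman, Flatto and Weber showed that the largest expected number of acceptances, $E_n(c)$, is attained by a threshold rule. They also showed that if $F(x)\sim Ax^\alpha$ as $x\to0$, with $A,\alpha>0$, then for fixed $c$

$$E_n(c)\sim\left[A\left(\frac{\alpha+1}{\alpha}c\right)^{\alpha}n\right]^{1/(1+\alpha)}\quad\text{as } n\to\infty .$$

We give a short proof which needs no continuity assumption on $F$. It rests on a rule that releases the capacity in $n$ equal instalments and accepts a value when it is at most a fixed fraction of the unspent balance. The rule is analyzed by telescoping a sum of logarithms and taking an expectation. No tail bound, variance, law of large numbers or stopping time is used.

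ON-LINE DECISION; THRESHOLD RULE; STOCHASTIC KNAPSACK

## 1. Introduction

Intervals with independent lengths $X_1,\dots,X_n\ge 0$ and common distribution $F$ are presented in turn, and we wish to keep as many as possible within a total length $c>0$. A rule is *on-line* if it decides on each interval, once and for all, before seeing the next. Let $E_n(c)$ be the supremum, over on-line rules, of the expected number kept. Let $N_s$ be the number kept by the *smallest-first* rule, which sees all the lengths in advance and takes them in increasing order while they fit. No rule keeps more than $N_s$.

Coffman, Flatto and Weber [5] proved that $E_n(c)$ is attained by a threshold rule. Their main theorem states that if $F(x)\sim Ax^\alpha$ as $x\to0$, where $A,\alpha>0$, then for fixed $c$

$$E_n(c)\sim E(N_s)\sim\left[A\left(\frac{\alpha+1}{\alpha}c\right)^{\alpha}n\right]^{1/(1+\alpha)}\quad\text{as } n\to\infty. \tag{1}$$

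They also assume that $F$ is continuous, and strictly increasing where $F<1$. We prove both results without these two assumptions.

The proof in [5] is built on Chernoff estimates. The simplest published route to (1) that we know is the following. For continuous $F$, put $\mu(x)=\int_0^x y\,dF(y)$ and let $\varepsilon$ solve $n\mu(\varepsilon)=c$. Then

$$nF(\varepsilon)\left(1-\sqrt{\varepsilon/c}-\varepsilon/c\right)\le E_n(c)\le E(N_s)\le nF(\varepsilon). \tag{2}$$

The upper bound is due to Bruss and Robertson [4] (see also Steele [10]). The lower bound, in the form quoted in [2], is due to Rhee and Talagrand [8], who analyze a fixed threshold by a stopping-time argument. Inverting $\mu$ asymptotically then gives (1). For a narrower class of distributions with densities, a longer analysis gives an $O(\log n)$ error [2] and a central limit theorem [1].

With a fixed threshold one has to show that the capacity is unlikely to run out early. Chebyshev's inequality can replace Chernoff's here, but some control of the fluctuations of a random sum is still needed. Our proof removes this step. For a given $0<\delta<1$, we accept the $i$th interval if and only if

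$$X_i\le\delta\left(\frac{ic}{n}-\text{total length accepted so far}\right). \tag{3}$$

This rule never runs out of capacity. On every sample path, the number it selects is bounded below by a sum of the same form as the one that bounds $N_s$ above. Taking expectations gives both halves of (1) in terms of a single number. There is no equation for $\varepsilon$ to solve, and the rule makes no reference to $F$.

Several ingredients are borrowed. Our upper bound is the Bruss–Robertson inequality written with a Lagrange multiplier, much as in [2]. Evaluating the Lagrangian at a multiplier determined by the past is standard in the drift-plus-penalty method [7] and in dual mirror descent. The analysis of the latter by Balseiro, Lu and Mirrokni [3] is the closest to ours, although it is designed for capacity proportional to $n$ and uses a stopping time. Multipliers that rise steeply as a stock empties appear in Kanoria and Qian [6], and rules that spend a fixed fraction of a replenished stock appear in Shaviv and Özgür [9]. What we believe to be new is the use of (3) for the present problem, and the resulting proof.

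Section 2 treats the optimality of threshold rules by the usual backward induction. Sections 3 and 4 contain the whole proof of (1) and do not depend on Section 2. Section 5 gives some further consequences of the method.

## 2. Optimality of threshold rules

Let $m$ be the number of intervals still to be inspected, including the current one, and let $x\ge0$ be the unused capacity. A *threshold rule* accepts the current interval exactly when its length is at most some $z_m(x)\in[0,x]$.

**Theorem 1.** *For every $F$, $n$ and $c$, some threshold rule attains $E_n(c)$.*

*Proof.* Put $V_m(x)=-\infty$ for $x<0$. For $x\ge0$ define $V_0(x)=0$ and

$$V_{m+1}(x)=E\max\{V_m(x),\,1+V_m(x-X_1)\}.$$

By induction and bounded convergence, $V_m$ is bounded, non-decreasing and right-continuous on $[0,\infty)$. Conditioning on the first length shows, again by induction, that no on-line rule with $m+1$ intervals and capacity $x$ selects more than $V_{m+1}(x)$ on average. It also shows that this value is attained by accepting a first length $y$ exactly when

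$$1+V_m(x-y)\ge V_m(x),$$

and continuing in the same way. This inequality holds at $y=0$ and fails for $y>x$. On $[0,x]$ its left side is non-increasing and left-continuous in $y$. Its solutions $y\ge0$ therefore form a closed interval $[0,z_{m+1}(x)]$. ∎

## 3. Upper and lower estimates

In this section $F$, $n\ge1$ and $c>0$ are arbitrary. Write $y^+=\max(y,0)$, and for $t>0$ let

$$g(t)=E\left(1-\frac{X_1}{t}\right)^+=\frac1t\int_0^tF(x)\,dx .$$

The first expression shows that $g$ is non-decreasing. Define

$$U=\inf_{t>0}\left[\frac ct+ng(t)\right],\qquad L=1+\log n. \tag{4}$$

Think of rule (3) as an account, initially empty, which receives $c/n$ before each inspection and pays for the intervals accepted. Let $B_i$ be the balance when $X_i$ is inspected, and $R_i$ the balance after the decision. The threshold is $t_i=\delta B_i$. If $\chi_i$ is the indicator of $X_i\le t_i$, then

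$$R_0=0,\qquad B_i=R_{i-1}+\frac cn,\qquad R_i=B_i-\chi_iX_i\ge(1-\delta)B_i .$$

Thus $B_i$ and $R_i$ are positive for $i\ge1$. In particular $R_n=c-\sum\chi_iX_i$ lies in $(0,c]$, so the rule obeys the sum constraint. Let $N_\delta=\sum\chi_i$ be the number it selects.

**Theorem 2.** *For $0<\delta<1$,*

$$(1-\delta)\left(U-\frac L\delta\right)\le E(N_\delta)\le E_n(c)\le E(N_s)\le U. \tag{5}$$

*Proof.* The two middle inequalities are immediate.

*The upper bound.* Let $I$ index the intervals selected smallest-first. For any $t>0$,

$$N_s=\sum_{i\in I}\frac{X_i}{t}+\sum_{i\in I}\left(1-\frac{X_i}{t}\right)\le\sum_{i=1}^n\left[\frac{c}{nt}+\left(1-\frac{X_i}{t}\right)^+\right]. \tag{6}$$

Take expectations, and then the infimum over $t$.

*The lower bound.* The inequality $1-x/y\le\log(y/x)$, valid for $x,y>0$, gives

$$\frac{c}{nB_i}\le\log\frac{B_i}{R_{i-1}}\quad(i\ge2),\qquad -\frac{\chi_iX_i}{R_i}\le\log\frac{R_i}{B_i}\quad(i\ge1). \tag{7}$$

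Add all of these to $c/(nB_1)=1$. The logarithms telescope to $\log(R_n/B_1)\le\log n$, so

$$\sum_{i=1}^n\frac{c}{nB_i}-\sum_{i=1}^n\frac{\chi_iX_i}{R_i}\le L. \tag{8}$$

Since $R_i\ge(1-\delta)B_i$ and $t_i=\delta B_i$, it follows that

$$\sum_{i=1}^n\frac{\chi_iX_i}{t_i}\ge\frac{1-\delta}{\delta}\sum_{i=1}^n\frac{\chi_iX_i}{R_i}\ge(1-\delta)\left(\sum_{i=1}^n\frac{c}{nt_i}-\frac L\delta\right).$$

But $\chi_i=\chi_iX_i/t_i+(1-X_i/t_i)^+$, and hence

$$N_\delta\ge(1-\delta)\left(\sum_{i=1}^n\left[\frac{c}{nt_i}+\left(1-\frac{X_i}{t_i}\right)^+\right]-\frac L\delta\right). \tag{9}$$

The threshold $t_i$ is determined by $X_1,\dots,X_{i-1}$. Given these, the $i$th bracket has mean $c/(nt_i)+g(t_i)$, which is at least $U/n$ by (4). Taking expectations in (9) completes the proof. ∎

*Remark.* The sums in (6) and (9) differ only in that the constant $t$ has become $t_i$. We never need to know where $t_i$ lies, because $U$ is an infimum over all thresholds. This is why no estimate of fluctuations is required.

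## 4. The limit law for $E_n(c)$ and $E(N_s)$

It remains only to evaluate $U$.

**Theorem 3.** *Let $c>0$ be fixed, and suppose that $F(x)\sim Ax^\alpha$ as $x\to0$, where $A,\alpha>0$. Then (1) holds. Moreover, rule (3) with $\delta=1/\log n$, $n\ge3$, satisfies $E(N_\delta)\sim E_n(c)$.*

*Proof.* For $a>0$, differentiation gives

$$\phi_n(a):=\min_{t>0}\left[\frac ct+\frac{nat^\alpha}{\alpha+1}\right]=\left[a\left(\frac{\alpha+1}{\alpha}c\right)^\alpha n\right]^{1/(1+\alpha)}.$$

The minimum is attained where $t^{\alpha+1}=(\alpha+1)c/(\alpha an)$, so the minimizing $t$ tends to $0$ as $n\to\infty$.

Fix $0<a<A<b$. By the hypothesis on $F$, there is an $s>0$ such that

$$\frac{at^\alpha}{\alpha+1}\le g(t)\le\frac{bt^\alpha}{\alpha+1},\qquad 0<t\le s .$$

For large $n$ the minimizer for $\phi_n(b)$ lies in $(0,s]$, so $U\le\phi_n(b)$. In the other direction, $c/t+ng(t)$ is at least $\phi_n(a)$ when $t\le s$. When $t>s$ it is at least $ng(s)$, which exceeds $\phi_n(a)$ for large $n$. Thus $\phi_n(a)\le U\le\phi_n(b)$ for large $n$. Letting $a,b\to A$, we obtain $U\sim\phi_n(A)$.

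With $\delta=1/\log n$ we have $\delta\to0$ and $L/\delta=O(\log^2n)=o(U)$. Every member of (5) is therefore asymptotic to $\phi_n(A)$. ∎

## 5. Asymptotics for other distributions and for $c=n\theta$

The term $\log n$ in (5) arises because the account starts almost empty. An opening balance removes it.

**Theorem 4.** *For every $F$, $n\ge1$, $c>0$ and $0<\delta<1$,*

$$E_n(c)\ge(1-\delta)^2U-\frac1\delta\log\frac1\delta .$$

*Hence $E_n(c)\sim E(N_s)\sim U$ whenever $F$, $n$ and $c$ vary in such a way that $U\to\infty$.*

*Proof.* Start the account with $R_0=\delta c$, and reduce the instalments to $(1-\delta)c/n$. Again $R_n=c-\sum\chi_iX_i\in(0,c]$. With the reduced instalment, the first inequality in (7) holds for all $i\ge1$, and the logarithms telescope to $\log(R_n/R_0)\le\log(1/\delta)$.

So (8) and (9) hold with $(1-\delta)c$ in place of $c$ and $\log(1/\delta)$ in place of $L$. Each bracket in (9) now has conditional mean at least $(1-\delta)U/n$, which gives the inequality. For the last assertion, combine it with (5), let $U\to\infty$, and then let $\delta\to0$. ∎

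To relate $U$ to (2), suppose that $n\mu(\varepsilon)=c$ for some $\varepsilon>0$. For every $t>0$,

$$\frac ct+ng(t)\ge\frac ct+nE\left[1-\frac{X_1}{t};\,X_1\le\varepsilon\right]=nF(\varepsilon),$$

with equality at $t=\varepsilon$. Hence $U=nF(\varepsilon)$. Two known results follow for continuous $F$.

(i) Let $c$ be fixed and let $F(x)>0$ for all $x>0$. Then $\varepsilon$ exists for large $n$. Also $U\ge\min(c/s,\,ng(s))$ and $g(s)>0$ for every $s>0$, so $U\to\infty$. Therefore $E_n(c)\sim nF(\varepsilon)$. This formula was conjectured in [5], and it also follows from (2).

(ii) Let $c=n\theta$, with $0<\theta<E(X_1)$ fixed. Then $\varepsilon$ can be chosen independently of $n$, with $\mu(\varepsilon)=\theta$, and $E_n(n\theta)\sim E(N_s)\sim nF(\varepsilon)$. These are the formulas for the means in Theorem 10 of [5].

## 6. Final remarks

Choosing $\delta=\sqrt{L/U}$ in (5) when $U>L$ gives

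$$\sqrt U-\sqrt{1+\log n}\ \le\ \sqrt{E_n(c)}\ \le\ \sqrt U .$$

The left inequality is trivial when $U\le L$, so this holds for all $F$, $n$ and $c$. Under the hypotheses of Theorem 3, the resulting error bound is larger than the one in (2) by a factor of order $\sqrt{\log n}$. The gain here is in the simplicity of the argument, and in having an asymptotically optimal rule that needs to know only $n$ and $c$.

The argument concerns expectations. We have not re-proved the auxiliary tail bound for $N_s$ in Theorem 5(i) of [5], which (1) no longer requires, or the results of that paper on the dual problem.

## References

[1] Arlotto, A., Kuo, Y.-T. and Xie, X. (2026) Reoptimization in the dynamic and stochastic knapsack problem: from near-optimality to distributional equivalence. arXiv:2611.37827.

[2] Arlotto, A. and Xie, X. (2020) Logarithmic regret in the dynamic and stochastic knapsack problem with equal rewards. *Stoch. Systems* **10**, 170–191.

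[3] Balseiro, S., Lu, H. and Mirrokni, V. (2023) The best of many worlds: dual mirror descent for online allocation problems. *Operat. Res.* **71**, 101–119.

[4] Bruss, F. T. and Robertson, J. B. (1991) 'Wald's lemma' for sums of order statistics of i.i.d. random variables. *Adv. Appl. Prob.* **23**, 612–623.

[5] Coffman, E. G., Jr., Flatto, L. and Weber, R. R. (1987) Optimal selection of stochastic intervals under a sum constraint. *Adv. Appl. Prob.* **19**, 454–473.

[6] Kanoria, Y. and Qian, P. (2024) Blind dynamic resource allocation in closed networks via mirror backpressure. *Management Sci.* **70**, 5445–5462.

[7] Neely, M. J. (2010) *Stochastic Network Optimization with Application to Communication and Queueing Systems.* Morgan & Claypool.

[8] Rhee, W. and Talagrand, M. (1991) A note on the selection of random variables under a sum constraint. *J. Appl. Prob.* **28**, 919–923.

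[9] Shaviv, D. and Özgür, A. (2016) Universally near optimal online power control for energy harvesting nodes. *IEEE J. Sel. Areas Commun.* **34**, 3620–3631.

[10] Steele, J. M. (2016) The Bruss–Robertson inequality: elaborations, extensions, and applications. *Math. Applicanda* **44**, 3–16.
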